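# The Limiting Allocation of the Knowledge-Gradient Policy for Perfectly Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

## A. Allocation and rate results

Frazier et al. (2009) proved that the knowledge-gradient (KG) policy eventually finds the best alternative under any multivariate normal prior. Their online supplement points out that a singular prior lets some alternatives be learned entirely through others. We ask how the policy divides its measurements when such substitutes exist, and whether it settles on any division at all.

We give three results. First, under every prior of rank $d$, the posterior probability of a wrong selection decays exponentially, at no less than $1/(2d)$ of the best rate, and the order $1/d$ is exact (Theorem 1). Second, if the linear relations among the measured alternatives do not overlap, then for generic noise variances the sampling frequencies converge to an explicit limit (Theorem 2). Third, two overlapping relations are enough for both the frequencies and the error exponent to oscillate forever (Theorem 3). Section A.1 contains preliminaries, and Sections A.2–A.4 prove the theorems in turn.

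Theorem 2 extends the limiting allocation found for independent beliefs by Ryzhov (2016), for which Li and Gao (2022) gave finite-time bounds. The closest work we know for correlated observations is Liang and Mu (2018), who find the long-run frequencies of a myopic rule for estimating one normal quantity. That rule, like the design algorithm of Wynn (1970), greedily improves a single smooth function of the counts. The KG policy keeps switching among several comparisons, and this switching is what allows it to cycle.

### A.1. The choice of measurement

We first fix notation and reduce the KG policy to a simpler rule. There are $M$ alternatives with values $\theta\sim\mathcal N(\mu^0,\Sigma^0)$. With $d=\operatorname{rank}\Sigma^0$, write $\theta_x=\mu^0_x+a_x'\beta$, where $\beta\sim\mathcal N(0,P_0^{-1})$ and the $a_x$ span $\mathbb R^d$. A measurement of $x$ returns $\theta_x$ plus independent normal noise of variance $\lambda_x\in(0,\infty)$.

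Let $u_x=a_x/\sqrt{\lambda_x}$, and let $N_x^n$ count the measurements of $x$ among the first $n$. The posterior on $\theta$ is $\mathcal N(\mu^n,\Sigma^n)$, and the posterior precision of $\beta$ is $P_n=P_0+\sum_xN^n_xu_xu_x'$. The KG policy measures an alternative $x^n$ maximizing

$$\nu^n(x)=\mathbb E\Big[\max_i\big(\mu^n_i+\tilde\sigma^n_i(x)Z\big)\Big]-\max_i\mu^n_i,\qquad \tilde\sigma_i^n(x)=\frac{a_i'P_n^{-1}u_x}{\sqrt{1+u_x'P_n^{-1}u_x}},$$

where the expectation is over a standard normal $Z$. Ties may be broken by any rule.

We assume that no two alternatives are almost surely equal and that the $a_x$ are not all equal. The best alternative $b$ is then almost surely unique. For $i\ne b$, let $\Delta_i=\theta_b-\theta_i$ and $c_i=(a_b-a_i)/\Delta_i$, and let $C\neq0$ be the matrix with rows $c_i'$. Writing $\|\cdot\|$ for the maximum norm, define the *score* of $x$ and the largest score by

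$$s_n(x)=\|CP_n^{-1}u_x\|,\qquad s_n=\max_xs_n(x).$$

The next two results show that the policy nearly maximizes the score once beliefs are precise.

**Lemma A.1.** *Fix $M$, $\rho\in(0,1)$ and $0<D_1<D_2$. Suppose $\mu^n_b-\mu^n_i\in[D_1,D_2]$ for all $i\ne b$, and let*

$$\hat s(x)=\max_{i\ne b}\frac{|\tilde\sigma^n_b(x)-\tilde\sigma^n_i(x)|}{\mu_b^n-\mu_i^n}.$$

*If $\max_x\hat s(x)$ is below a positive constant depending only on $M,\rho,D_1,D_2$, then $\hat s(x^n)\ge(1-\rho)\max_x\hat s(x)$.*

*Proof.* We have $\nu^n(x)=\mathbb E\max_{i\neq b}\big((\tilde\sigma^n_i(x)-\tilde\sigma^n_b(x))Z-(\mu^n_b-\mu^n_i)\big)^+$. With $\psi(t)=\mathbb E(tZ-1)^+$, this gives

$$D_1\psi(\hat s(x))\le\nu^n(x)\le MD_2\psi(\hat s(x)).$$

The function $\psi$ is increasing, and $\psi(t)\sim t^3e^{-1/(2t^2)}/\sqrt{2\pi}$ as $t\downarrow0$. Hence $\psi((1-\rho)t)/\psi(t)\to0$. □

**Proposition A.2.** *Almost surely, $P_n^{-1}\to0$, $\mu^n\to\theta$, and $s_n(x^n)/s_n\to1$.*

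*Proof.* For the first two claims we follow Lemmas A.5–A.7 of the supplement to Frazier et al. (2009). The pair $(\mu^n,\Sigma^n)$ converges, since $\mu^n$ is an $L^2$-bounded martingale and $\Sigma^n$ decreases. Some $x$ is measured infinitely often, and for it $\Sigma^n_{xx}\le\lambda_x/N^n_x\to0$ and $\nu^n(x)\to0$. Since $x$ maximizes $\nu^n$ infinitely often, every KG factor vanishes at the limiting state by continuity.

This forces each column of $\Sigma^\infty$ to be constant. Row $x$ is zero, so $\Sigma^\infty=0$. Then $\mathbb E\sum_i(\theta_i-\mu_i^n)^2=\mathbb E\operatorname{tr}\Sigma^n\to0$, so $\mu^\infty=\theta$. Finally, $\hat s(x)=(1+o(1))s_n(x)$, and Lemma A.1 applies. □

Our examples use the following lemma, which builds a prior with prescribed scores.

**Lemma A.3.** *Let $\{u_x\}$ ("probes") and $\{\bar c_i\}$ ("targets") be finite spanning sets of $\mathbb R^d$. Let $w_x>0$ and $\rho\in(0,1/2)$. For every sufficiently large $n_0$ there is a problem with unit noise variances and $P_0=n_0\sum_xw_xu_xu_x'$, having one alternative per probe, one per target, and one more, in which the following hold with probability at least $1-\rho$.*

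*(i) At every time $n$, the KG policy measures a probe $x$ with*
$$\max_i|\bar c_i'P_n^{-1}u_x|\ge(1-\rho)\max_{i,y}|\bar c_i'P_n^{-1}u_y|.$$

*(ii) For every positive definite $X$, the ratio of $\max_ic_i'Xc_i$ to $\max_i\bar c_i'X\bar c_i$ lies in $[1-\rho,1+\rho]$.*

*Proof.* Choose $D>1$ so that each $u_x/D$ lies in $\operatorname{conv}\{\pm\bar c_i\}$ and each $2\bar c_i/D$ lies in $\operatorname{conv}\{\pm u_x\}$. Give the alternatives the values $u_x'\beta-D$, $(\bar c_i'\beta-1)/D$, and $0$.

By Doob's inequality, with probability $1-O(n_0^{-1/2})$ the posterior mean of $\beta$ has norm at most $n_0^{-1/4}$ at all times. On this event the last alternative always leads, with gaps $(1+o(1))D$ and $(1+o(1))/D$. Here $o(1)$ refers to $n_0\to\infty$ and is uniform in $n$. Also $P_n^{-1}=O(1/n_0)$.

The first condition on $D$ now gives $\hat s(x)=(1+o(1))\max_i|\bar c_i'P_n^{-1}a_x|$ for every alternative. By the second, this maximum is at most half its largest value when $x$ is not a probe. Lemma A.1 gives (i). Since $\mu^n\to\theta$, the true gaps obey the same estimates, and (ii) follows from the convexity of $c\mapsto c'Xc$. □

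### A.2. Bound on inefficiency

This section bounds the speed of learning without assuming that the frequencies converge. The bound is also needed in Section A.3.

As in Russo (2020), we measure speed through the posterior probability $\pi_n$ that the alternative with the largest posterior mean is not the best. Let $V_n=\max_ic_i'P_n^{-1}c_i$. Proposition A.2, a union bound and the normal tail estimate give

$$\Gamma_n:=-\frac1n\log\pi_n=\frac{1+o(1)}{2nV_n}.\tag{A.1}$$

For a probability vector $w$, let $P(w)=\sum_xw_xu_xu_x'$. Define

$$H=\inf_w\max_ic_i'P(w)^{-1}c_i,\qquad\Gamma^*=\frac1{2H},$$

with the infimum taken over invertible $P(w)$. Thus $\Gamma^*$ is the best exponent for a fixed allocation chosen with knowledge of $\theta$.

We use the theorem of Kiefer and Wolfowitz (1960) in the following form. For finitely many $c_i\in\mathbb R^d$ there is a probability vector $q$ such that $\max_i(c_i'v)^2\le d\sum_iq_i(c_i'v)^2$ for all $v$.

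**Theorem 1.** *Under the KG policy, almost surely,*

$$\liminf_n\Gamma_n\ge\frac{\Gamma^*}{2d},\qquad\limsup_n\Gamma_n\ge\frac{\Gamma^*}{d},\qquad P_n^{-1}=O(1/n).$$

*For every $d$ and $\epsilon>0$ there is a prior of rank $d$ under which $\limsup_n\Gamma_n\le(1+\epsilon)\Gamma^*/d$ with probability at least $1-\epsilon$.*

*Proof.* We start with an inequality that goes back to Elfving (1952). We have $c_i=\sum_xw_x(u_x'P(w)^{-1}c_i)u_x$. By Cauchy–Schwarz, the absolute values of these coefficients sum to at most $(c_i'P(w)^{-1}c_i)^{1/2}$. Multiplying by $c_i'P_n^{-1}$ and optimizing over $w$ gives

$$V_n\le\sqrt H\,s_n.\tag{A.2}$$

Let $W_n=\sum_iq_ic_i'P_n^{-1}c_i\le V_n$. The Sherman–Morrison formula and Proposition A.2 give, with $x=x^n$,

$$W_n-W_{n+1}=\frac{\sum_iq_i(c_i'P_n^{-1}u_x)^2}{1+u_x'P_n^{-1}u_x}\ge(1-o(1))\frac{s_n^2}{d}\ge(1-o(1))\frac{V_n^2}{dH}.$$

Hence $1/W_{n+1}-1/W_n\ge(1-o(1))/(dH)$, and so $W_n\le(1+o(1))dH/n$. Summing the display then yields

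$$\sum_{k\ge n}V_k^2\le(1+o(1))\frac{(dH)^2}{n}.$$

This shows $\liminf nV_n\le dH$. Since $V_n$ is nonincreasing, summing from $\lfloor n/2\rfloor$ to $n$ shows $\limsup nV_n\le2dH$. The first two claims follow from (A.1).

Every difference $\theta_i-\theta_j$ therefore has posterior variance $O(1/n)$. So does the value of the most measured alternative. Thus $\Sigma^n=O(1/n)$, and $P_n^{-1}=O(1/n)$.

For the last claim, apply Lemma A.3 with equal weights. Take the coordinate vectors as targets. Take as probes the coordinate vectors and all vectors in $(1-2\rho)\{-1,1\}^d$. Then $P_0$ is diagonal, and while $P_n$ is diagonal, (i) rules out every probe of the second kind. By induction these are never measured, so $\liminf nV_n\ge(1-\rho)d$. Equal allocation over them gives $H\le(1+\rho)/(1-2\rho)^2$. Now take $\rho$ small. □

### A.3. Convergence under disjoint relations

We now identify the limiting frequencies. Let $I$ be any set containing all alternatives that are measured infinitely often. Since $P_n^{-1}\to0$, the vectors $u_x$, $x\in I$, span $\mathbb R^d$.

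A *relation* on $I$ is a vector $\kappa$ with $\sum_{x\in I}\kappa_xa_x=0$, so that $\sum_x\kappa_x\theta_x$ is known in advance. We say that $I$ has *disjoint relations* if its space of relations has a basis with pairwise disjoint supports. We call these supports *blocks*. The set of all alternatives has this property whenever $\operatorname{rank}\Sigma^0\ge M-1$. It also has it when the only exact prior knowledge is one weighted total within each of several separate groups.

For $x$ in a block $J$ with relation $\kappa$, put $m_x=|\kappa_x|\sqrt{\lambda_x}$. Changing the sign of a $u_x$ affects neither $P_n$ nor the scores, so we may assume $\sum_{x\in J}m_xu_x=0$.

A *representation* is a family of vectors $\ell_x\in\mathbb R^{M-1}$ with $C=\sum_{x\in I}\ell_xu_x'$. It lists the weights that unbiased estimates of the normalized gaps place on each alternative. Outside the blocks, $\ell_x$ is the same in every representation. Fix one representation, and write it as $m_xz_x$ on the blocks. All representations are then given by

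$$\ell_x=m_x(z_x-\tau_J),\qquad x\in J,\tag{A.3}$$

with one free vector $\tau_J\in\mathbb R^{M-1}$ for each block.

We call $\tau$ a *balance point* of $J$ if there are vectors $v_x$ with

$$\|v_x\|\le1,\qquad z_x-\tau=\|z_x-\tau\|\,v_x,\qquad\sum_{x\in J}m_xv_x=0.$$

When $\tau$ differs from every $z_x$, this says that

$$\sum_{x\in J}m_x\frac{z_x-\tau}{\|z_x-\tau\|}=0.$$

In the Euclidean norm, this equation would define the weighted Fermat–Weber point studied by Weiszfeld (1937). In the maximum norm its terms are not gradients of the distances, so convexity of the total distance cannot be used.

The proof of Theorem 2 has two ingredients. Lemma A.4 replaces convexity and leads to uniqueness of the balance point. Lemma A.6 shows that the largest score almost never rises, which lets us control each count by its value at the last measurement.

**Lemma A.4.** *Let $\tau^*$ be a balance point of $J$, and let $E=\|\tau-\tau^*\|>0$. Suppose that for $x\in J$,*

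$$z_x-\tau=r_xv_x,\qquad\|v_x\|\le1,\qquad0\le r_x\le\|z_x-\tau^*\|+E,$$

*and that $\sum_Jm_xv_x=0$. Then $\tau$ is also a balance point, and $\sum_J\pm m_x=0$ for some choice of signs.*

*Proof.* Let $r^*_x=\|z_x-\tau^*\|$, and let $v^*_x$ be the vectors belonging to $\tau^*$. Since $r_x\ge\|z_x-\tau\|$, we have $|r_x-r_x^*|\le E$ and $r_x+r_x^*\ge E>0$.

Choose a linear functional $\varphi$ of norm one with $\varphi(\tau^*-\tau)=E$. Put $t_x=\varphi(v_x)$ and $t_x^*=\varphi(v_x^*)$, both in $[-1,1]$. Then $r_xt_x=r^*_xt^*_x+E$, which can be rearranged in two ways:

$$r_x^*(t_x-t^*_x)=E-(r_x-r^*_x)t_x\ge0,\qquad r_x(t_x-t_x^*)=E-(r_x-r_x^*)t^*_x\ge0.$$

Thus $t_x\ge t^*_x$. Since $\sum m_x(t_x-t_x^*)=0$, equality holds for every $x$. It follows that $E=(r_x-r_x^*)t_x$, and so $|t_x|=1$. Hence $\|v_x\|=1$ and $r_x=\|z_x-\tau\|$, which makes $\tau$ a balance point. The required signs are the $t_x$. □

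**Corollary A.5.** *Every block has a balance point. It is unique if*

$$\sum_{x\in J}\pm|\kappa_x|\sqrt{\lambda_x}\ne0\quad\text{for all choices of signs.}\tag{A.4}$$

*Proof.* For $\eta>0$, map $\tau$ to the average of the $z_x$ with weights proportional to $m_x/(\|z_x-\tau\|+\eta)$. By Brouwer's theorem this map has a fixed point in $\operatorname{conv}\{z_x\}$. There the vectors $v_x=(z_x-\tau)/(\|z_x-\tau\|+\eta)$ satisfy $\sum m_xv_x=0$. A subsequential limit as $\eta\to0$ is a balance point. For uniqueness, apply Lemma A.4 to a second balance point $\tau$, with $r_x=\|z_x-\tau\|$. □

To study the dynamics, we first remove the prior precision. For $x\in I$ put

$$\bar N^n_x=N^n_x+1,\qquad\bar P_n=\sum_{x\in I}\bar N^n_xu_xu_x',\qquad f_x^n=C\bar P_n^{-1}u_x,\qquad\bar s_n=\max_{x\in I}\|f^n_x\|.$$

The difference $P_n-\bar P_n$ is bounded, so Theorem 1 gives $\bar P_n^{-1}-P_n^{-1}=O(n^{-2})$. Since $P_n=O(n)$, (A.2) shows that $ns_n$ is bounded away from zero. Therefore, by Proposition A.2,

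$$\bar s_n=O(1/n),\qquad\|f^n_{x^n}\|/\bar s_n\to1.\tag{A.5}$$

**Lemma A.6.** *If $I$ has disjoint relations, then $\sup_{n\ge l}\bar s_n/\bar s_l\to1$ as $l\to\infty$.*

*Proof.* Let $K_{xy}=u_x'\bar P_n^{-1}u_y=O(1/n)$. The matrix with entries $(\bar N_x^n\bar N^n_y)^{1/2}K_{xy}$ is an orthogonal projection. Its kernel is spanned by the vectors $(m_x/\sqrt{\bar N^n_x})_{x\in J}$, one per block, and these have disjoint supports. Hence $K_{xy}\le0$ for distinct members of one block, and $K_{xy}=0$ for all other distinct pairs. Also $\sum_{y\in J}m_yK_{xy}=0$. Setting $m_x=1$ outside the blocks, we obtain

$$\sum_{y\ne x}m_y|K_{xy}|\le m_xK_{xx}.\tag{A.6}$$

When $x=x^n$ is measured, the Sherman–Morrison formula gives $f_y^{n+1}=f^n_y-K_{xy}f^{n+1}_x$ for every $y\in I$. So $\|f_x\|$ falls by exactly $K_{xx}\|f_x^{n+1}\|$, while any other $\|f_y\|$ rises by at most $|K_{xy}|\,\|f_x^{n+1}\|$.

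Fix a large $l$, and for $n\ge l$ let

$$\Lambda_n=\sum_{y\in I}m_y\big(\|f_y^n\|-\bar s_l\big)^+,$$

so that $\Lambda_l=0$. If $\|f^{n+1}_x\|\ge\bar s_l$, then (A.6) gives $\Lambda_{n+1}\le\Lambda_n$. Otherwise, by (A.5),

$$\bar s_{n+1}\le(1+o(1))\bar s_n\le(1+o(1))\|f_x^{n+1}\|\le(1+o(1))\bar s_l,$$

where $o(1)\to0$ as $l\to\infty$, uniformly in $n\ge l$. In that case $\Lambda_{n+1}=o(\bar s_l)$. By induction $\sup_{n\ge l}\Lambda_n=o(\bar s_l)$, which proves the claim. □

Inequality (A.6) says that a measurement removes at least as much weighted score from its own alternative as it adds to all the others together. With it we can prove the main result.

**Theorem 2.** *Almost surely, the following holds under the KG policy. Suppose $I$ contains every alternative measured infinitely often and has disjoint relations. Suppose each block $J$ has a unique balance point $\tau_J^*$, as it does under (A.4). Let $\ell^*$ be the representation (A.3) given by these points. Then*

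$$\lim_{n\to\infty}\frac{N^n_x}{n}=\frac{\|\ell_x^*\|}{\sum_{y\in I}\|\ell^*_y\|},\qquad x\in I,$$

*and $\Gamma_n$ converges to a limit of at least $\Gamma^*/d$.*

In outline, the least-squares weights at time $n$ form a representation, and so define a point $\tau^n_J$ for each block. Each count is bounded in terms of an earlier position of that point. At a limit point farthest from $\tau^*_J$, this bound is exactly the hypothesis of Lemma A.4.

*Proof of Theorem 2.* The vectors $\ell^n_x=\bar N_x^nf^n_x$ form a representation. Let $R_x^n=\bar N^n_x\bar s_n$. This is bounded by (A.5), and $R_x^n\ge\|\ell^n_x\|$. We claim that

$$\limsup_nR^n_x\le\limsup_n\|\ell^n_x\|.\tag{A.7}$$

If $x$ is measured finitely often, then $R_x^n\to0$. Otherwise let $l<n$ be the last time with $x^l=x$, so that $l\to\infty$ with $n$. Lemma A.6 and (A.5) give

$$R^n_x=(\bar N^l_x+1)\bar s_n\le(1+o(1))(\bar N^l_x+1)\|f^l_x\|=\|\ell_x^l\|+o(1),$$

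which proves (A.7).

Fix a block $J$, and write $\ell^n_x=m_x(z_x-\tau^n)$ on it. Let $E=\limsup\|\tau^n-\tau^*_J\|$, which is finite. Pass to a subsequence along which

$$\tau^n\to\tau,\qquad\|\tau-\tau_J^*\|=E,\qquad f^n_x/\bar s_n\to v_x,\qquad R^n_x/m_x\to r_x.$$

Then $z_x-\tau=r_xv_x$ and $\|v_x\|\le1$. The relation on $J$ gives $\sum_Jm_xv_x=0$, and (A.7) gives $r_x\le\|z_x-\tau^*_J\|+E$. If $E>0$, Lemma A.4 produces a second balance point. Hence $E=0$.

So $\ell^n_x\to\ell^*_x$ for every $x\in I$, and (A.7) gives $R^n_x\to\|\ell^*_x\|$. These limits are not all zero because $C\ne0$. Normalizing gives the limiting frequencies $w$. By Theorem 1, $P(w)$ is invertible, and the last claim follows from (A.1) and Theorem 1. □

When $\Sigma^0$ is nonsingular there are no blocks. The frequencies are then proportional to $\sqrt{\lambda_x}/\Delta_x$ for $x\ne b$ and to $\sqrt{\lambda_b}/\min_i\Delta_i$ for $b$. This is the allocation of Ryzhov (2016), so correlations that are not perfect have no effect on the limit.

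Perfect correlations do have an effect. A member $x$ of a block has frequency zero exactly when $\tau_J^*=z_x$. This happens, whatever $\theta$ is, if $m_x$ exceeds the sum of the other weights in the block.

Condition (A.4) does not involve $\theta$, and it holds for almost every $\lambda$. Some condition of this kind is needed. Two alternatives with the same $a_x$ and $\lambda_x$ always have equal KG factors, so the tie-breaking rule can divide their measurements arbitrarily.

### A.4. Oscillation under overlapping relations

Theorem 2 allows any number of disjoint relations, and in particular any single relation. We now show that its conclusion can fail with two relations.

The example has twelve probes $(g,k)$, in groups $g\in\{0,1,2,3\}$ with members $k\in\{1,2,3\}$. Let

$$(\kappa_0,\dots,\kappa_3)=(80,40,1,1),\qquad(p_0,\dots,p_3)=\tfrac1{20}(1,17,1,1),\qquad w_{g,k}=w_g=\kappa_g^2/p_g.$$

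We identify $\mathbb R^{10}$ with the space $L$ of $\beta\in\mathbb R^{12}$ for which $\sum_g\kappa_g\beta_{g,k}$ does not depend on $k$. The probes are defined by $u_x'\beta=\beta_x$, so they satisfy exactly two independent relations.

Let $P_*=\sum_xw_xu_xu_x'$. Then $K_{xy}=u_x'P_*^{-1}u_y$ is the covariance of independent $\mathcal N(0,1/w_x)$ variables conditioned to lie in $L$. Each of the three sums defining $L$ has unconditional variance $\sum_gp_g=1$. Hence, for $x=(g,k)$ and $y=(h,l)$,

$$K_{xy}w_y=\mathbf 1_{\{x=y\}}-\frac{p_g\kappa_h}{\kappa_g}\Big(\mathbf 1_{\{k=l\}}-\frac13\Big).\tag{A.8}$$

Next we define the targets. Let $0<\eta\le1/100$ and $\varepsilon=\eta^2$. Assign to the groups the following rows $A$, each summing to zero. The last column is explained below.

| Group $g$ | $(A_0,A_1,A_2,A_3)$ | $B$ |
|---|---|---|
| 0 | $(0,0,0,0)$ | $0$ |
| 1 | $(-1-3\eta,\ 1+3\eta,\ -2\eta,\ 2\eta)$ | $\eta F$ |
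| 1 | $(-1+\eta,\ 1-\eta,\ 0,\ 0)$ | $-\eta(\xi+1)$ |
| 2 | $(-39,38,1,0)/20$ | $-\frac{19}{20}\alpha$ |
| 3 | $(18,-19,0,1)/20$ | $-\frac{19}{20}\omega$ |

For each probe $(g,k)$ and each row of its group, define $G\in\mathbb R^{12}$ as follows, where $l\ne k$ and $h\ne g$:

$$G_{g,k}=1,\qquad G_{g,l}=1-\frac{3A_g}{2p_g},\qquad G_{h,k}=\frac{A_h\kappa_g}{2p_g\kappa_h},\qquad G_{h,l}=-\frac{A_h\kappa_g}{p_g\kappa_h}.$$

Since $\sum_hA_h=0$, we have $G\in L$. The corresponding target is $\bar c=P_*G$, except that for the second row of group 1 it is $(1-\varepsilon\eta)P_*G$.

The three probes of group 0 share one target, whose $G$ is the indicator of that group. Every other row satisfies $0<A_g<4p_g/3$ and $|A_h|<p_g\kappa_h/\kappa_g$ for $h\ne g$. So $|G_y|$ is bounded away from 1 at every probe $y$ to which the target does not belong, uniformly in $\eta$. We add ten very short basis vectors to these thirteen targets so that the targets span. The added vectors attain none of the maxima below.

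While only probes are measured, we can write $P_n=\sum_xw_xe^{\varepsilon\delta_x}u_xu_x'$, where $w_xe^{\varepsilon\delta_x}$ is $N^n_x$ plus the weight of $x$ in $P_0$. Let $\bar\delta_g$ be the average of $\delta_x$ over group $g$. The *state* is $(\xi,\alpha,\omega)$, where

$$\xi=\bar\delta_1-\bar\delta_0,\qquad\alpha=\bar\delta_0-2\bar\delta_1+\bar\delta_2,\qquad\omega=-2\bar\delta_0+\bar\delta_1+\bar\delta_3.$$

We also put

$$F=2\omega-2\alpha-3\xi,\qquad f=\max(F,-\xi-1),\qquad X_0=(-1,\tfrac52,0),\qquad X_1=(2,0,3).$$

Apply Lemma A.3 with $\rho=\varepsilon^2$ and weights $w_xe^{\varepsilon\delta^0_x}$, where $\delta^0$ is constant within groups and has state $X_0$. Take $n_0$ so large that one measurement raises a $\delta_x$ by at most $\varepsilon$. Lemma A.7 shows that the policy then follows a simple switching rule, and Lemma A.8 shows that this rule cycles.

**Lemma A.7.** *Let $\zeta>0$. If $\eta$ is small enough, then on the event of Lemma A.3 the following hold until the state leaves $[-10,10]^3$. Within each group the $\delta_x$ differ by $O(\varepsilon)$, each measurement raises one $\bar\delta_g$ by at most $\zeta$, and:*

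*(R1) group 0 is measured only if $f\le\zeta$, and group 1 only if $f\ge-\zeta$;*

*(R2) group 2 is measured only if $\alpha\le\zeta$, and group 3 only if $\omega\le\zeta$;*

*(R3) groups 0 and 1 are measured only if $\alpha,\omega\ge-\zeta$.*

*Proof.* Suppose the state is in the cube and the $\delta_x$ differ by at most 1 within groups. Let $T=e^{\varepsilon\bar\delta_0}$. Expanding the inverse gives, with an absolute constant in the error,

$$T\,(P_*G)'P_n^{-1}u_x=G_x-\varepsilon\sum_yG_yK_{xy}w_y(\delta_y-\bar\delta_0)+O(\varepsilon^2).$$

For small $\varepsilon$, therefore, $\max_i|\bar c_i'P_n^{-1}u_x|$ is attained by a target belonging to $x$. For such a target and $x=(g,k)$, substituting (A.8) gives

$$-\sum_yG_yK_{xy}w_y(\delta_y-\bar\delta_0)=\bar\delta_0-\bar\delta_g+\sum_hA_h\bar\delta_h-\Big(1-p_g+\frac{A_g}2\Big)(\delta_x-\bar\delta_g).$$

The first three terms on the right sum to the entry $B$ of the table, once the factor $1-\varepsilon\eta$ is included where it applies. By Lemma A.3(i), the measured probe maximizes

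$$\max_{\text{rows of }g}\Big[B-\big(1-p_g+A_g/2\big)(\delta_x-\bar\delta_g)\Big]$$

to within $O(\varepsilon)$.

Every coefficient $1-p_g+A_g/2$ lies in $[1/2,1]$. So a probe is measured only when its $\delta_x$ is within $O(\varepsilon)$ of the smallest in its group. By induction, differences within groups remain $O(\varepsilon)$, and in particular below 1. The measured group thus maximizes the four numbers $0$, $\eta f$, $-\frac{19}{20}\alpha$, $-\frac{19}{20}\omega$ to within $O(\eta^2)$. Since $f$ is bounded on the cube, (R1)–(R3) hold with $\zeta=O(\eta)$. □

**Lemma A.8.** *There is $\zeta>0$ with the following property. Suppose a sequence of states starts at $X_0$, each step raises one $\bar\delta_g$ by at most $\zeta$, and the step sizes have infinite sum. Suppose (R1)–(R3) hold until the sequence leaves $[-10,10]^3$. Then it never leaves, and it comes within $1/10$ of each of $X_0$ and $X_1$ infinitely often.*

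Lemma A.8 is deterministic, and we prove it in Section B. The two lemmas together give the result.

**Theorem 3.** *For every $\epsilon>0$ there is a problem with 36 alternatives, unit noise variances and a prior of rank 10 in which the following hold with probability at least $1-\epsilon$, however ties are broken. The KG policy measures exactly twelve alternatives, each infinitely often, and these satisfy exactly two independent relations. Neither $(N_x^n/n)_x$ nor $\Gamma_n$ converges.*

*Proof.* Take $\zeta$ from Lemma A.8 and $\eta$ small, and work on the event of Lemma A.3. The step sizes have infinite sum because the total count tends to infinity. By Lemmas A.7 and A.8, the twelve counts stay comparable, and the state visits both neighborhoods infinitely often. Since

$$\log(N^n_{1,1}/N^n_{0,1})=\log(w_1/w_0)+\varepsilon\xi+O(\varepsilon^2)+o(1),$$

the frequencies do not converge.

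For the exponent, note that $(P_*G)'P_*^{-1}(P_*G)=\sum_xw_xG_x^2$. This equals $3w_0=384000$ for the target of group 0, and it is below $w_0+6000$ for every other target. Lemma A.3(ii) and the same expansion of the inverse give $TV_n=3w_0+O(\varepsilon^2)$. Also, $n$ differs from $\sum_xw_xe^{\varepsilon\delta_x}$ by a constant. Using $w_2=w_3=20$, we find

$$nV_n=9w_0\Big[\sum_gw_g+\varepsilon\big((w_1+20)\xi+20(\alpha+\omega)\big)\Big]+O(\varepsilon^2)+o(1).$$

As $w_1>1800$, the coefficient of $\varepsilon$ in the bracket is below $-1000$ near $X_0$ and above $1000$ near $X_1$. By (A.1), $\Gamma_n$ does not converge when $\varepsilon$ is small. □

Theorems 2 and 3 give a sharp threshold for the number of relations among the alternatives that are measured. The unmeasured alternatives in the example satisfy further relations, and we do not know whether oscillation can occur when the whole matrix $\Sigma^0$ has rank $M-2$. We also do not know whether the factor 2 in the first bound of Theorem 1 can be removed.

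## B. Discussion of the cycle

Section A.4 used Lemma A.8 without proof. Here we solve the switching rule exactly for $\zeta=0$, and then pass to small $\zeta$ by compactness. The passage is a standard one for differential inclusions (see Benaïm et al. 2005). The orbit is a closed polygon, like the one found by Shapley (1964) for fictitious play.

Measure time by the total increase in $\sum_g\bar\delta_g$, and let $r_g\ge0$ be the rate of increase of $\bar\delta_g$, so that $\sum_gr_g=1$. Then

$$\dot\xi=r_1-r_0,\qquad\dot\alpha=r_0-2r_1+r_2,\qquad\dot\omega=-2r_0+r_1+r_3.$$

Call a Lipschitz solution *exact* if $\alpha,\omega\ge0$ and, almost everywhere,

$$r_0=0\text{ if }f>0,\qquad r_1=0\text{ if }f<0,\qquad r_2=0\text{ if }\alpha>0,\qquad r_3=0\text{ if }\omega>0.$$

Since $\dot\alpha=0$ almost everywhere on $\{\alpha=0\}$, an exact path has $r_2\le2r_1$. Likewise $r_3\le2r_0$. Hence $r_0+r_1\ge1/3$. We will also use the identities

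$$\tfrac{d}{dt}(F-2\omega)=r_0+r_1-2r_2,\qquad\tfrac d{dt}(F+2\alpha)=-r_0-r_1+2r_3.\tag{B.1}$$

An exact path starting within $1/10$ of $X_0$ passes through four stages.

1. *Approach.* Initially $F<0$ and $\alpha>0$. While this lasts, $r_2=0$, with $r_1=0$ when $\xi>-1$ and $r_0=0$ when $\xi<-1$. So $\xi$ moves monotonically to $-1$ and stays there. On arrival, $2.2\le\alpha\le2.7$ and $\omega\le0.2$. Then $r_0=r_1$, so $\alpha$ and $\omega$ fall at equal rates until $\omega=0$. Up to this point $\alpha\ge2$, and so $F\le0.4-4+3.3<0$. Afterward $\omega$ stays at 0 and $F=3-2\alpha$, so $\alpha$ falls until the path reaches $(-1,\frac32,0)$, where $F=0$.

2. *Ascent.* While $\alpha>0$, (B.1) shows that $F-2\omega$ increases strictly from 0. Thus $F>0$ and $r_0=0$, and then $\omega>0$ and $r_3=0$. The path moves in direction $(1,-2,1)$ to $(-\frac14,0,\frac34)$, where $F=\frac94$. While $F>0$, $\alpha$ remains 0 and the path moves in direction $(1,0,1)$. It reaches $X_1=(2,0,3)$, where $F=0$.

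3. *Descent.* While $\omega>0$, (B.1) shows that $F+2\alpha$ decreases strictly from 0. Thus $F<0$, and as long as $\xi>-1$ we have $f<0$ and $r_1=0$. Then $\alpha>0$ and $r_2=0$. The path moves in direction $(-1,1,-2)$ to $(\frac12,\frac32,0)$. It continues in direction $(-1,1,0)$, with $F\le-3$, to $(-1,3,0)$.

4. *Return.* As at the end of the first stage, $\xi=-1$ and $\omega=0$ while $\alpha$ falls. The path passes through $X_0$, and the stages repeat.

The integral of $r_0+r_1$ over the four stages is at most $2.5+3+3+1<10$. The lap therefore takes less than 30 units of time, and the path stays in $[-4,4]^3$.

*Proof of Lemma A.8.* By (R3) and the bound on step sizes, the inequalities $\alpha,\omega\ge-3\zeta$ are preserved inside the cube. It suffices to prove the following claim for some $\zeta$, since the claim can then be applied repeatedly. Any sequence obeying the rules and starting within $1/10$ of $X_0$, with $\alpha,\omega\ge-3\zeta$, stays in the cube for 30 units of time. During that time it comes within $1/10$ of $X_1$, and later within $1/10$ of $X_0$.

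Suppose the claim fails along a sequence $\zeta\to0$. Interpolate the offending sequences linearly, subtracting the initial value of $\bar\delta_0$ from each $\bar\delta_g$. These functions are 1-Lipschitz, so a subsequence converges uniformly on $[0,30]$.

Until the limit leaves the open cube, it has $\alpha,\omega\ge0$. If it has $f>0$ at some time, then (R1) makes $\bar\delta_0$ constant near that time for all late members of the subsequence, and hence for the limit. The other three conditions follow in the same way, so the limit is exact. By the four stages, it stays in $[-4,4]^3$ and passes through $X_1$ and then $X_0$ before time 30. Uniform convergence now contradicts the failure of the claim. □
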